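# A quantitative Sard theorem for difference-convex systems with independently perturbed variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite systems of equations and inequalities in $\mathbb R^m$ given by differences of convex functions, with no smoothness or semialgebraicity assumptions. Sard's theorem fails for such systems. We show that it is restored, with estimates uniform over the data, when the variable in each convex function is translated independently. Let there be $n$ constraints with 1-Lipschitz convex parts, and let the translations and right-hand sides be uniformly distributed in balls of radius $\sigma\le1$. Put $\Lambda=c_m(n+1)^{m+1}\sigma^{-m}$. With probability at least $1-\Lambda r$, the system is metrically multi-regular with rate $r\le 1$ at all its solutions in the unit ball. Over a compact convex subset of this ball, the expected total Betti number of the solution set is at most $\Lambda$. So is the expected number of stationary values of an objective of the same form. For inequality constraints, the convex–concave procedure makes on average $O(\Lambda\log(1/\varepsilon))$ steps with predicted decrease above $\varepsilon$. The power of $\sigma$ in the count of stationary values is sharp, and the underlying Sard theorem fails in Hilbert space.

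**Keywords:** Variational analysis; metric multi-regularity; Sard theorem; d.c. function; convex–concave procedure

**AMS Subject Classification:** 49J53; 90C26; 90C31; 52A20

## 1. Introduction

Metric regularity expresses the stable solvability of a system of constraints under perturbations of its right-hand side. Dmitruk and Kruger [4, 5] introduced a stronger property, in which every constraint also receives its own perturbation of the variable. Let $F=(F_1,\dots,F_n)$, where $F_i:\mathbb R^m\rightrightarrows\mathbb R$, and let $y^\circ\in F(x^\circ)$. The mapping $F$ is *metrically multi-regular* near $(x^\circ,y^\circ)$ with *rate* $r>0$ and *radius* $\delta>0$ if

$$
r\,d\Big(0,\bigcap_{i=1}^n\big(F_i^{-1}(y_i)-x_i\big)\Big)\le\max_{1\le i\le n}d(y_i,F_i(x_i)),\qquad \forall x_i\in B_\delta(x^\circ),\ y_i\in B_\delta(y_i^\circ). \tag{1}
$$

Taking $x_1=\dots=x_n$ gives ordinary metric regularity. For smooth constraints, (1) is equivalent to Robinson's constraint qualification [5, Theorem 6.1].

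Such a criterion has to be checked at solutions, which are not known in advance. In smooth analysis this difficulty is removed by Sard's theorem: regularity holds at all solutions for almost every right-hand side. The standard versions of this theorem used in optimization require either many derivatives [22] or tame data [6, 11]. Yomdin's quantitative theorem [25] involves the degree of a polynomial or bounds on higher derivatives. For differences of convex (*d.c.*) functions, Sard's theorem holds on $\mathbb R^2$ (Landis; see [17]) and fails on $\mathbb R^3$, already for $C^2$ functions [24].

This paper shows that independent perturbations of the variables, of the kind appearing in (1), can replace both smoothness and tameness. We study the system

$$
g_i(x+u_i)-h_i(x+v_i)+Q_i\ni y_i,\qquad i=1,\dots,n, \tag{2}
$$

where $g_i,h_i:\mathbb R^m\to\mathbb R$ are convex and $Q_i$ are closed intervals. It covers equations, inequalities and reverse inequalities. When the $h_i$ vanish, it is the perturbed system of [5, Section 6] with convex functions in place of smooth ones.

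We prove that for almost all $(u,v,y)$ system (2) is metrically multi-regular at every solution (Corollary 4.2). The main results are quantitative. Suppose that the convex functions are 1-Lipschitz and that the parameters are independent and uniformly distributed in balls of radius $\sigma\le1$. Put

$$
\Lambda=c_m(n+1)^{m+1}\sigma^{-m}, \tag{3}
$$

where $c_m$ depends only on $m$. An estimate of near-critical values (Theorem 3.2) yields the following conclusions for points of the unit ball.

(i) For $0<r\le1$, with probability at least $1-\Lambda r$, estimate (1) holds at all solutions with rate $r$ and radius $\sigma r/4$ (Section 4).

(ii) The expected number of stationary values of a d.c. objective, perturbed in the same way, is at most $\Lambda$. So is the expected sum of the Betti numbers of the solution set in a compact convex region (Section 5).

(iii) For inequality constraints on such a region, the expected number of steps of the convex–concave procedure with predicted decrease above $\varepsilon\le\sigma$ is at most $\Lambda(3+2\log_2(\sigma/\varepsilon))$ (Section 6).

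These bounds involve no measure of the complexity of the convex functions. In this respect, after a translation of size $\sigma$, an arbitrary Lipschitz convex function behaves like a polynomial of degree about $1/\sigma$; compare [16, 25]. Section 7 gives a qualitative theorem for finite compositions of convex functions and linear maps.

The geometric source of the results is the cap covering technique of Ewald, Larman and Rogers [7], based on Macbeath's regions [15]; see also [2]. Following Pavlica and Zajíček [18], Fu, Pokorný and Rataj [8] used it to bound the Minkowski content of the set of differences of points of two convex bodies having a common normal. Theorem 2.1 below is a form of this estimate and is not new in substance. We include a short proof because we need it for approximate normals and with uniform constants.

Two qualitative special cases are also close to earlier work. Almost transversal intersections of translated convex surfaces were studied in [10], and Corollary 4.2 with $h_i=0$ is a statement of that kind. For a single unconstrained d.c. function, finiteness of the set of critical values for almost every translation can be extracted from [8] through Toland's duality [23]. To our knowledge, the results for general systems (2) and the uniform bounds (i)–(iii) are new. The probabilistic model is that of smoothed analysis [21], and random shifts were used in [9] to count the linear regions of piecewise linear networks.

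We write $B_\rho(x)$ for a closed Euclidean ball and $B_\rho=B_\rho(0)$. For a convex function $f$ and $e\ge0$, the inclusion $p\in\partial_ef(w)$ means that $f(w')\ge f(w)+\langle p,w'-w\rangle-e$ for all $w'$. Probabilities and expectations are understood as outer ones. In particular, $\mathbf EZ\le a$ means that $Z$ is majorized almost everywhere by a measurable function with expectation at most $a$.

## 2. Linear images of products of convex sets

Let $K_1,\dots,K_l$ be nonempty compact convex subsets of Euclidean spaces, and let $L_j$ be linear maps from these spaces into $\mathbb R^N$. For $z=(z_j)\in\prod K_j$, a choice of signs $\theta\in\{-1,1\}^l$ and $\nu\in\mathbb R^N$, put

$$
Lz=\sum_{j=1}^lL_jz_j,\qquad \Gamma(z,\theta,\nu)=\sum_{j=1}^l\max_{z_j'\in K_j}\theta_j\langle\nu,L_j(z_j'-z_j)\rangle .
$$

Every term of $\Gamma$ is nonnegative. We call $(z,\theta)$ *$\varepsilon$-critical* if $\Gamma(z,\theta,\nu)\le\varepsilon$ for some unit vector $\nu$. Thus each $z_j$ nearly maximizes or nearly minimizes $\langle\nu,L_j\cdot\rangle$ on $K_j$.

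**Theorem 2.1:** *Suppose that $\sum_j\operatorname{diam}L_jK_j\le R$ and $0<\varepsilon\le R$. The $\varepsilon$-critical pairs can be divided into finitely many classes $\mathcal C_k$, with $\theta$ constant in each class, and there are compact convex sets $E_k\subset\mathbb R^N$ such that:*

*(i) $Lz+B_\varepsilon\subset E_k$ for all $(z,\theta)\in\mathcal C_k$;*

*(ii) $\sum_k\operatorname{vol}E_k\le 2^l\,12^N\cdot 8N^{3/2}(3R)^{N-1}\varepsilon$;*

*(iii) if $(z,\theta),(z',\theta)\in\mathcal C_k$, $\|\nu\|=1$ and $\Gamma(z,\theta,\nu)\le\varepsilon$, then $\Gamma(z',\theta,\nu)\le7\varepsilon$.*

**Proof:** We treat each of the $2^l$ choices of $\theta$ separately. Put

$$
a(z)=\sum_{\theta_j=1}L_jz_j,\qquad b(z)=-\sum_{\theta_j=-1}L_jz_j,\qquad w(z)=a(z)+b(z).
$$

Then $Lz=a(z)-b(z)$. The compact convex set $W=\sum_j\theta_jL_jK_j+B_\varepsilon$ has diameter at most $3R$. It contains $a(z)+b(z')$ for any $z$ and $z'$.

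For a unit vector $\nu$, the affine function $\delta_\nu(w)=\max_{w'\in W}\langle\nu,w'-w\rangle$ is nonnegative on $W$, and

$$
\delta_\nu(w(z))=\Gamma(z,\theta,\nu)+\varepsilon .
$$

Consider the Macbeath regions

$$
D(z)=(W-w(z))\cap(w(z)-W),\qquad P(z)=w(z)+\tfrac13D(z).
$$

The set $D(z)$ is convex and symmetric, and it contains $B_\varepsilon$. If $\Gamma(z,\theta,\nu)\le\varepsilon$, then $|\langle\nu,\cdot\rangle|\le2\varepsilon$ on $D(z)$. Hence, for every $\varepsilon$-critical pair, $P(z)$ lies in

$$
W'=\{w\in W:\ \delta_\nu(w)\le3\varepsilon\ \text{for some unit vector }\nu\}.
$$

If $w\in W'$, then $w+4\sqrt N\varepsilon\,e\notin W$ for one of the $2N$ signed coordinate vectors $e$. For a given $e$, the points of $W$ with this property occupy length at most $4\sqrt N\varepsilon$ on each line parallel to $e$. Therefore

$$
\operatorname{vol}W'\le8N^{3/2}(3R)^{N-1}\varepsilon. \tag{4}
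$$

We claim that

$$
P(z)\cap P(z')\ne\emptyset\quad\Longrightarrow\quad 2w(z')-w(z)\in W\ \text{ and }\ Lz-Lz'\in3D(z'). \tag{5}
$$

Put $V=W-w(z')$ and $d=w(z)-w(z')$. By assumption, $3d=p-q$ with $p\in D(z')$ and $q\in D(z)$. Both $d+q=p-2d$ and $-p$ belong to $V$. Their midpoint $-d$ belongs to $V$ too, which is the first assertion in (5).

Next, $\alpha=a(z)-a(z')$ and $\beta=b(z)-b(z')$ belong to $V$, and $\alpha+\beta=d$. Consequently

$$
\alpha-\beta=2\alpha-d\in3V,\qquad \beta-\alpha=2\beta-d\in3V.
$$

Since $Lz-Lz'=\alpha-\beta$, this proves (5).

Choose a maximal family of $\varepsilon$-critical pairs $(z^k,\theta)$ for which the sets $P(z^k)$ are pairwise disjoint. It is finite, because each of these subsets of $W$ contains a ball of radius $\varepsilon/3$. Assign an $\varepsilon$-critical pair $(z,\theta)$ to the first class $k$ with $P(z)\cap P(z^k)\ne\emptyset$, and put

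$$
E_k=Lz^k+4D(z^k).
$$

Assertion (i) follows from (5). Assertion (ii) follows from (4), since $\operatorname{vol}E_k=12^N\operatorname{vol}P(z^k)$.

In the situation of (iii), the points $2w(z)-w(z^k)$ and $2w(z^k)-w(z')$ belong to $W$ by (5). Thus

$$
\delta_\nu(w(z'))\le2\delta_\nu(w(z^k))\le4\delta_\nu(w(z))\le8\varepsilon,
$$

and so $\Gamma(z',\theta,\nu)\le7\varepsilon$. □

## 3. Near-critical values of perturbed systems

Unless stated otherwise, the following assumptions hold in Sections 3–6:

- $g_i,h_i:\mathbb R^m\to\mathbb R$, $i=0,\dots,n$, are convex and 1-Lipschitz;
- $Q_1,\dots,Q_n$ are nonempty closed intervals, possibly unbounded or reduced to points;
- $C\subset\mathbb R^m$ is nonempty, closed and convex, and $0<\sigma\le1$.

The Lipschitz condition is a normalization. A finite convex function is Lipschitz on every ball, and its restriction to the ball has a convex extension to $\mathbb R^m$ with the same Lipschitz constant.

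The parameter is $\omega=(u_0,\dots,u_n,v_0,\dots,v_n,y_1,\dots,y_n)$, and $\|\omega\|$ denotes the largest of the norms of its components. Probabilities refer to the uniform distribution on $\Omega=\{\|\omega\|\le\sigma\}$. Given $\omega$, put

$$
\varphi_i(x)=g_i(x+u_i)-h_i(x+v_i),\qquad i=0,\dots,n.
$$

The function $\varphi_0$ is the objective. A point $x\in C$ is *feasible* if it solves (2), that is, if $s_i=y_i-\varphi_i(x)\in Q_i$ for $i=1,\dots,n$.

**Definition 3.1:** Let $\varepsilon\ge0$. A feasible point $x$ is *$\varepsilon$-stationary* if there are multipliers $\lambda_0,\dots,\lambda_n$ with $\sum|\lambda_i|=1$, numbers $e_i\ge0$, and vectors $p_i\in\partial_{e_i}g_i(x+u_i)$, $q_i\in\partial_{e_i}h_i(x+v_i)$ such that

$$
\sum_{i=0}^n|\lambda_i|e_i\le\varepsilon, \tag{6}
$$

$$
\lambda_i(s-s_i)\ge-|\lambda_i|e_i,\qquad\forall s\in Q_i,\ i=1,\dots,n, \tag{7}
$$

$$
\langle\xi,x'-x\rangle\ge-\varepsilon,\qquad\forall x'\in C\cap B_\sigma(x),\quad\text{where }\ \xi=\sum_{i=0}^n\lambda_i(p_i-q_i). \tag{8}
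$$

The point is *$\varepsilon$-singular* if these conditions can be satisfied with $\lambda_0=0$. For $\varepsilon=0$ we speak of *stationary* and *singular* points.

For $\varepsilon=0$ these are the Fritz John conditions of d.c. programming. By Clarke's multiplier rule [3, Theorem 6.1.1], every local minimizer or maximizer of $\varphi_0$ on the feasible set is stationary. Singular points are those at which the corresponding constraint qualification fails.

**Theorem 3.2:** *There is a constant $c_m\ge4$, depending only on $m$, such that the following assertions hold with $\Lambda$ given by (3).*

*(i) Let $0<\varepsilon\le\sigma$. With probability at least $1-\Lambda\varepsilon/\sigma$, no parameter $\omega'$ with $\|\omega'-\omega\|\le\varepsilon$ has an $\varepsilon$-singular point in $B_2$.*

*(ii) For each $0<\varepsilon\le\sigma$ there is a measurable function $M_\varepsilon\ge0$ on $\Omega$ with $\mathbf EM_\varepsilon\le\Lambda$ and the following property. The $\varepsilon$-neighbourhood of the set*

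$$
\{\varphi_0(x):\ x\in B_2\ \text{is }\varepsilon\text{-stationary for }\omega\}
$$

*has length at most $\varepsilon M_\varepsilon(\omega)$.*

*(iii) Let $g_0$ be strictly convex on $B_3$ and let $\omega\in\Omega$. Any finite set of stationary, nonsingular points in $B_2$ has at most $M_\varepsilon(\omega)$ elements for all sufficiently small $\varepsilon$.*

**Proof:** The letter $c$ denotes constants depending only on $m$.

*Step 1. Reduction of the number of multipliers.* Take data as in Definition 3.1. Consider the nonempty polytope of vectors $\mu\ge0$, supported on the support of $\lambda$, for which

$$
\sum\mu_i=1,\qquad\sum\mu_i\operatorname{sign}(\lambda_i)(p_i-q_i)=\xi .
$$

The function $\sum\mu_ie_i$ attains its minimum at a vertex, and a vertex has at most $m+1$ nonzero components. Replacing $\lambda_i$ by $\mu_i\operatorname{sign}\lambda_i$ preserves (6)–(8), as well as the equality $\lambda_0=0$ if it holds. We therefore assume that at most $m+1$ multipliers are nonzero.

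For (i), let $I$ be the support of $\lambda$. For (ii) and (iii), let $I$ be the support together with the index $0$, and put $y_0=\varphi_0(x)$, $s_0=0$. In either case there are at most $(n+1)^{m+1}$ possible sets $I$.

*Step 2. Localization.* A maximal $\sigma/2$-separated subset of $C\cap B_2$ has at most $(9/\sigma)^m$ points $\bar x$. The sets $\bar C=C\cap B_{\sigma/2}(\bar x)$ cover $C\cap B_2$. Fix $\bar x$ and $I$. Consider all $\varepsilon$-stationary points $x\in\bar C$ with index set $I$, for all parameters with $\|\omega\|\le2\sigma$.

For $i\in I$, introduce the compact convex sets

$$
G_i=\{(w,t):\ w\in B_{3\sigma}(\bar x),\ g_i(w)\le t\le g_i(\bar x)+3\sigma\},
$$

$$
H_i=\{(w',t'):\ w'\in B_{3\sigma}(\bar x),\ h_i(w')\le t'\le h_i(\bar x)+3\sigma\},
$$

$$
S_i=\{s\in Q_i:\ |s+g_i(\bar x)-h_i(\bar x)|\le8\sigma\}\quad(i\ne0),\qquad S_0=\{0\}.
$$

Their diameters are at most $16\sigma$. By the Lipschitz condition, the point

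$$
z=\Big(x,\ \big((x+u_i,g_i(x+u_i)),\ (x+v_i,h_i(x+v_i)),\ s_i\big)_{i\in I}\Big)
$$

belongs to $\bar C\times\prod_{i\in I}(G_i\times H_i\times S_i)$. If some $S_i$ is empty, there is nothing to consider.

Define a linear map into $\mathbb R^N$, $N=(2m+1)|I|$, by

$$
L\Big(x,\big((w_i,t_i),(w_i',t_i'),s_i\big)_{i\in I}\Big)=\big(w_i-x,\ w_i'-x,\ t_i-t_i'+s_i\big)_{i\in I}.
$$

It sends $z$ to $\omega_I=(u_i,v_i,y_i)_{i\in I}$.

*Step 3. The point $z$ is nearly critical.* Put $\nu=(\lambda_ip_i,-\lambda_iq_i,-\lambda_i)_{i\in I}$. Then $\|\nu\|\ge(m+1)^{-1/2}$. As a function of the arguments of $L$,

$$
\langle\nu,L\cdot\rangle=-\langle\xi,x\rangle+\sum_{i\in I}\lambda_i\big(\langle p_i,w_i\rangle-t_i\big)-\sum_{i\in I}\lambda_i\big(\langle q_i,w_i'\rangle-t_i'\big)-\sum_{i\in I}\lambda_is_i .
$$

Attach the sign $+1$ to $\bar C$ and to each $S_i$. Attach $\operatorname{sign}\lambda_i$ to $G_i$ and $-\operatorname{sign}\lambda_i$ to $H_i$, with any choice if $\lambda_i=0$.

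Since $\bar C\subset C\cap B_\sigma(x)$, the term of $\Gamma(z,\theta,\nu)$ corresponding to $\bar C$ is at most $\varepsilon$ by (8). The terms corresponding to $G_i$, $H_i$ and $S_i$ are each at most $|\lambda_i|e_i$, by the definition of $\partial_{e_i}$ and by (7). Thus $\Gamma(z,\theta,\nu)\le4\varepsilon$ by (6). It follows that $(z,\theta)$ is $\varepsilon'$-critical with $\varepsilon'=4(m+2)\varepsilon$.

Apply Theorem 2.1 with $\varepsilon'$ and $R=c\sigma$. We obtain classes $\mathcal C_k$ and sets $E_k$ such that

$$
\omega_I+B_{\varepsilon'}\subset E_k\ \text{ if }(z,\theta)\in\mathcal C_k,\qquad\sum_k\operatorname{vol}E_k\le c\sigma^{N-1}\varepsilon. \tag{9}
$$

*Step 4. Proof of (i).* Suppose that $\omega\in\Omega$, $\|\omega'-\omega\|\le\varepsilon$, and $\omega'$ has an $\varepsilon$-singular point in $B_2$. Then $\|\omega'\|\le2\sigma$. By (9), $\omega_I\in\bigcup_kE_k$ for some $\bar x$ and some $I$ not containing $0$.

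The random vector $\omega_I$ has density at most $c\sigma^{-N}$. Hence, for given $\bar x$ and $I$, this event has probability at most $c\varepsilon/\sigma$. Summation over $\bar x$ and $I$ gives (i).

*Step 5. Proof of (ii).* Now $0\in I$. Write $\omega_I=(\hat\omega_I,y_0)$. The vector $\hat\omega_I\in\mathbb R^{N-1}$ is random, with density at most $c\sigma^{1-N}$. Let $\ell_k(\omega)$ be the length of the section $\{t:(\hat\omega_I,t)\in E_k\}$, and put

$$
M_\varepsilon(\omega)=\frac1\varepsilon\sum_{\bar x}\sum_I\sum_k\ell_k(\omega).
$$

By Fubini's theorem and (9), each pair $\bar x,I$ contributes at most $c$ to $\mathbf EM_\varepsilon$. Thus $\mathbf EM_\varepsilon\le\Lambda$.

If $x\in B_2$ is $\varepsilon$-stationary for $\omega$, then by (9) the interval $[\varphi_0(x)-\varepsilon,\varphi_0(x)+\varepsilon]$ lies in the section belonging to its class. This proves (ii). It also shows that the $\varepsilon$-stationary points for a given $\omega$ occupy at most $M_\varepsilon(\omega)$ classes, counted over all $\bar x$ and $I$.

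*Step 6. Proof of (iii).* For each of the given points, fix data as in Steps 1–3 satisfying Definition 3.1 with $\varepsilon=0$. In particular, $\lambda_0\ne0$ and $e_0=0$.

Suppose that two of these points, $x$ and $x'$, fall into the same class. Apply Theorem 2.1(iii) with the direction $\nu/\|\nu\|$ of $x$, and retain only the term corresponding to $G_0$. This gives

$$
|\lambda_0|\big(g_0(x'+u_0)-g_0(x+u_0)-\langle p_0,x'-x\rangle\big)\le7\varepsilon'\|\nu\| .
$$

If $x'\ne x$, the left-hand side is positive by strict convexity, and it does not depend on $\varepsilon$. So for small $\varepsilon$ the points lie in different classes, and Step 5 applies. □

**Remark 1:** For inequality constraints a single translation suffices. Let all $Q_i=\mathbb R_+$, and admit only multipliers $\lambda\ge0$. Take $u_i=0$ and $v_i=v$ for all $i$, with $(v,y)$ uniformly distributed. Then assertions (i) and (ii) remain true for this family of parameters.

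Indeed, replace $\bar C$ and the sets $G_i$ by the single convex set

$$
\{(x,t):\ x\in\bar C,\ g_i(x)\le t_i\le g_i(\bar x)+3\sigma,\ i\in I\}.
$$

Replace the sets $H_i$ by the analogous set of pairs $(w',t')$ with $w'\in B_{3\sigma}(\bar x)$. Take $L=(w'-x,\ t-t'+s)$ and $\nu=(-\sum\lambda_iq_i,\,-\lambda)$, and attach the signs $+1$ and $-1$ to the two new sets. Their terms in $\Gamma$ are at most $2\varepsilon$ and $\varepsilon$, respectively. Steps 4 and 5 are unchanged.

## 4. Metric multi-regularity

In this section $n\ge1$, $C=\mathbb R^m$ and $F_i=\varphi_i+Q_i$. The next theorem is nonlocal in the sense of [5]: it specifies the radius as well as the rate.

**Theorem 4.1:** *Let $0<r\le1$. With probability at least $1-\Lambda r$, for every solution $x^\circ\in B_1$ of (2), the mapping $F$ is metrically multi-regular near $(x^\circ,y)$ with rate $r$ and radius $\delta=\sigma r/4$.*

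**Proof:** Let $\omega$ have the property in Theorem 3.2(i) with $\varepsilon=\sigma r$. Take a solution $x^\circ\in B_1$, points $x_i=x^\circ+d_i$ with $\|d_i\|\le\delta$, and numbers $y_i'\in B_\delta(y_i)$. Put

$$
\rho_i(x)=d\big(y_i'-\varphi_i(x+d_i),Q_i\big),\qquad\rho=\max_{1\le i\le n}\rho_i .
$$

Then $\rho(x^\circ)=\max_id(y_i',F_i(x_i))$. Since each $\varphi_i$ is 2-Lipschitz, $\rho(x^\circ)\le3\delta$.

The function $\rho+r\|\cdot-x^\circ\|$ attains its minimum at some point $\hat x$, and

$$
\rho(\hat x)+r\|\hat x-x^\circ\|\le\rho(x^\circ)\le3\delta. \tag{10}
$$

In particular, $\hat x\in B_2$. If $\rho(\hat x)=0$, then $\hat x-x^\circ$ belongs to every set $F_i^{-1}(y_i')-x_i$, and (10) gives the estimate (1).

Suppose that $\rho(\hat x)>0$. Let $s_i$ be the point of $Q_i$ nearest to $y_i'-\varphi_i(\hat x+d_i)$. If $\rho_i(\hat x)=\rho(\hat x)$, then near $\hat x$

$$
\rho_i(x)=\kappa_i\big(\varphi_i(x+d_i)+s_i-y_i'\big),
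$$

where $\kappa_i=\pm1$ and $\kappa_i(s-s_i)\ge0$ for all $s\in Q_i$.

Apply the sum and maximum rules for Clarke subgradients [3, Section 2.3] at the minimizer $\hat x$. They provide weights $\mu_i\ge0$, supported on these indices and summing to one, and subgradients

$$
p_i\in\partial g_i(\hat x+d_i+u_i),\qquad q_i\in\partial h_i(\hat x+d_i+v_i)
$$

such that $\|\sum\mu_i\kappa_i(p_i-q_i)\|\le r$.

Define $\omega'$ by replacing $u_i$, $v_i$, $y_i$ for $i\ge1$ with

$$
u_i+d_i,\qquad v_i+d_i,\qquad\varphi_i(\hat x+d_i)+s_i .
$$

By (10), $\|\omega'-\omega\|\le4\delta=\varepsilon$. The point $\hat x$ is feasible for $\omega'$. It satisfies Definition 3.1 with $\lambda_0=0$, $\lambda_i=\mu_i\kappa_i$ and $e_i=0$. So it is $\varepsilon$-singular, contrary to the choice of $\omega$. □

**Corollary 4.2:** *Let $g_i,h_i:\mathbb R^m\to\mathbb R$ be arbitrary convex functions and $Q_i$ nonempty closed intervals. For Lebesgue almost every $(u,v,y)$, system (2) is metrically multi-regular at each of its solutions.*

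**Proof:** It is enough to consider parameters and solutions of norm at most a given integer $R\ge1$. Let $\ell\ge1$ be a common Lipschitz constant of the functions on $B_{3R}$. Divide the variables and translations by $R$. Divide the function values, right-hand sides and intervals by $\ell R$.

The new functions are 1-Lipschitz on $B_3$. Extend them from this ball to $\mathbb R^m$, apply Theorem 4.1 with $\sigma=1$, and let $r\to0$. Multi-regularity is a local property and the relevant arguments lie in $B_2$, so the extension does not affect the conclusion. □

**Remark 1:** The probability in Theorem 4.1 has the right order in $r$. Take $m=n=1$, $g_1(x)=rx/2$, $h_1=0$, $Q_1=\{0\}$ and $r\le\sigma\le1/2$. With probability at least $r/(4\sigma)$ there is a solution in $B_1$, and the best rate there is $r/2$.

The next two examples show that neither the independent translations nor the finite dimension can be omitted.

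**Example 4.3** By [24], there is a compactly supported $C^2$ function $f$ on $\mathbb R^3$ whose critical values contain an interval $J$. Write $f=g-h$, where $h=a\|\cdot\|^2$ and $a$ is so large that $g$ is convex. Consider two convex equations in $(x,t)\in\mathbb R^4$:

$$
g(x)+t=y_1,\qquad h(x)+t=y_2 .
$$

Whenever $y_1-y_2\in J$, there is a solution at which the two gradients coincide, so metric regularity fails. A common translation of the variables does not change this set of right-hand sides.

**Example 4.4** On $\ell^2$, consider the convex functions with Lipschitz gradients

$$
g(w)=\tfrac{21}2\|w\|^2,\qquad h(w)=\sum_{j\ge1}\big(10w_j^2-20j^{-2}\cos(jw_j)\big).
$$

We show that for *all* $u,v\in\ell^2$ the critical values of $g(x+u)-h(x+v)$ contain an interval. With $w=x+v$ and $t_j=-21j(u_j-v_j)$, this function differs by a constant from

$$
\sum_jj^{-2}\psi_j(jw_j),\qquad\psi_j(s)=\tfrac12(s-t_j)^2+20\cos s .
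$$

Critical points of $\psi_j$ satisfy $|s-t_j|\le20$, so its critical values lie in $[-20,220]$. Choose $s^*\in2\pi\mathbb Z$ with $|s^*-t_j|\le\pi$. Then $\psi_j(s^*)\ge20$, while $\psi_j(s^*\pm\pi)\le2\pi^2-20<0$. Thus $\psi_j$ has a local maximum with value at least $20$ and a negative global minimum.

Choosing either of these two critical points for each $j$ produces a critical point in $\ell^2$. Up to a constant, the resulting values are all subsums of a series $\sum d_j$ with $20j^{-2}\le d_j\le240j^{-2}$. For large $j$ we have $d_j\le\sum_{i>j}d_i$, so greedy selection shows that the subsums contain an interval.

## 5. Stationary points and topology of the solution set

By Theorem 3.2(i), for almost every $\omega$ there are no singular points in $B_2$. The other two parts of that theorem give finiteness.

**Theorem 5.1:** *The expected number of values taken by $\varphi_0$ at stationary points in $B_2$ is at most $\Lambda$. If $g_0$ is strictly convex on $B_3$, the expected number of stationary points in $B_2$ is at most $\Lambda$.*

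**Proof:** Put $M=\liminf_{j\to\infty}M_{\sigma2^{-j}}$. By Fatou's lemma, $\mathbf EM\le\Lambda$.

If there are $k$ distinct stationary values, their $\varepsilon$-neighbourhood has length $2k\varepsilon$ for small $\varepsilon$. Theorem 3.2(ii) then gives $k\le M(\omega)$. For strictly convex $g_0$, Theorem 3.2(iii) bounds the number of stationary points by $M(\omega)$ whenever there are no singular ones. □

**Example 5.2** The power of $\sigma$ cannot be improved. Take $n=0$, $C=B_1$, $\tau=3\sigma$ and $a=(3+3\sqrt m)^{-1}$. On $B_3$ define the 1-Lipschitz convex functions

$$
g_0(w)=\tfrac a2\|w\|^2,\qquad h_0(w)=g_0(w)-a\tau^2\sum_{j=1}^m\cos(w_j/\tau).
$$

Write $u=u_0$ and $v=v_0$. The $j$th partial derivative of $\varphi_0$ is

$$
a\big(u_j-v_j-\tau\sin((x_j+v_j)/\tau)\big).
$$

Since $|u_j-v_j|<\tau$, all points in $B_1$ of some translate of the lattice $2\pi\tau\mathbb Z^m$ are stationary. Their values differ by the numbers $2\pi\tau a\langle u-v,k\rangle$, $k\in\mathbb Z^m$, and are therefore distinct almost surely. For small $\sigma$, their number is of order $\sigma^{-m}$.

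Without perturbations, the solution set of one d.c. equation can be any compact set, since any compact set is the zero set of a $C^\infty$ function that is constant outside a ball. After perturbation, there is an analogue of the Oleinik–Petrovskii–Thom–Milnor bound for real algebraic sets [16]. For a compact set $S$, let $b(S)$ be the total dimension of its Čech cohomology with real coefficients.

We use the following classical fact of Morse theory; see [12, 22]. Let a compact set $S\subset\mathbb R^m$ be defined by finitely many $C^\infty$ inequalities whose active gradients are linearly independent at every point of $S$. Then, for almost every $u$, all Karush–Kuhn–Tucker points of $\|\cdot+u\|^2$ on $S$ are nondegenerate, and their number is at least $b(S)$.

**Theorem 5.3:** *Let $C\subset B_1$, and let $S(\omega)$ be the set of solutions of (2) in $C$. Then $\mathbf E\,b(S(\omega))\le\Lambda$. In particular, the expected number of connected components of $S(\omega)$ is at most $\Lambda$.*

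**Proof:** The set $S(\omega)$ does not depend on the objective. We may therefore take $h_0=0$ and $g_0(w)=\|w\|^2/6$ on $B_3$.

Put $\eta_k=4^{-k}$, $k\ge1$. By convolution, approximate $g_i$, $h_i$ ($i\ge1$) and $d(\cdot,C)$ uniformly within $\eta_k/10$ by $C^\infty$ convex 1-Lipschitz functions $g_{ik}$, $h_{ik}$ and $d_k$. Set

$$
C_k=\{d_k\le3\eta_k/4\},\qquad Q_{ik}=Q_i+[-\eta_k,\eta_k].
$$

The set $C_k$ has smooth boundary, and $C+B_{\eta_k/2}\subset C_k\subset C+B_{\eta_k}\subset B_2$.

Let $S_k(\omega)$ be the feasible set for these data. At its points, the residuals $d(y_i-\varphi_i(x),Q_i)$ of the original constraints are at most $1.2\eta_k$. Conversely, it contains every point of $C_k$ at which these residuals are at most $0.8\eta_k$. Hence the compact sets $S_k(\omega)$ decrease to $S(\omega)$. By continuity of Čech cohomology,

$$
b(S(\omega))\le\liminf_{k\to\infty}b(S_k(\omega)).
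$$

Apply the classical Sard theorem to each subfamily of the smooth constraint functions, on $\mathbb R^m$ and on the boundary of $C_k$. It shows that, for fixed translations and almost every $y$, the active gradients are linearly independent throughout $S_k(\omega)$.

The vector $u_0$ is independent of the other parameters. So, for almost every $\omega$, the number $b(S_k(\omega))$ is at most the number of stationary points of the $k$th problem. By Theorem 5.1, its expectation is at most $\Lambda$ for every $k$. Fatou's lemma completes the proof. □

## 6. The convex–concave procedure

Let $C\subset B_1$ and $Q_i=\mathbb R_+$. We consider the d.c. program

$$
\text{minimize }\varphi_0(x)\quad\text{subject to }x\in C,\quad\varphi_i(x)\le y_i,\ i=1,\dots,n. \tag{11}
$$

Its standard local method is the d.c. algorithm, or convex–concave procedure [14, 19]. Given a feasible point $x_k$, choose $q_i\in\partial h_i(x_k+v_i)$ and form the convex functions

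$$
\psi_i(x)=g_i(x+u_i)-h_i(x_k+v_i)-\langle q_i,x-x_k\rangle .
$$

Take for $x_{k+1}$ any minimizer of $\psi_0$ subject to $x\in C$ and $\psi_i(x)\le y_i$, $i=1,\dots,n$.

Since $\psi_i\ge\varphi_i$, with equality at $x_k$, the new point is feasible. The *predicted decrease* $\Delta_k=\psi_0(x_k)-\psi_0(x_{k+1})$ satisfies

$$
0\le\Delta_k\le\varphi_0(x_k)-\varphi_0(x_{k+1}). \tag{12}
$$

By (12), at most $4/\varepsilon$ steps have $\Delta_k>\varepsilon$. Worst-case rates are studied in [1], and faster rates are known under Łojasiewicz-type assumptions [13]. We obtain a logarithmic bound without such assumptions.

**Proposition 6.1:** *The point $x_k$ is $\Delta_k$-stationary, with nonnegative multipliers.*

**Proof:** Write $x=x_k$ and $x^+=x_{k+1}$. The point $x^+$ minimizes the convex function

$$
\max\{\psi_0-\psi_0(x^+),\ \psi_1-y_1,\dots,\psi_n-y_n\}
$$

on $C$, with value zero. Hence there are $\lambda_i\ge0$ summing to one and $p_i\in\partial g_i(x^++u_i)$ such that

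$$
\lambda_i(\psi_i(x^+)-y_i)=0\quad(i\ge1),\qquad\langle\xi,x'-x^+\rangle\ge0\quad\forall x'\in C, \tag{13}
$$

where $\xi=\sum\lambda_i(p_i-q_i)$. Put

$$
\beta_i=g_i(x+u_i)-g_i(x^++u_i)-\langle p_i,x-x^+\rangle\ge0 .
$$

Then $p_i\in\partial_{\beta_i}g_i(x+u_i)$, and

$$
\psi_i(x)-\psi_i(x^+)=\beta_i+\langle p_i-q_i,x-x^+\rangle .
$$

Multiply by $\lambda_i$, sum, and use (13). With $s_0=0$ and $s_i=y_i-\varphi_i(x)\ge0$, we get

$$
\sum_{i=0}^n\lambda_i(\beta_i+s_i)+\langle\xi,x-x^+\rangle=\lambda_0\Delta_k\le\Delta_k. \tag{14}
$$

All terms on the left are nonnegative. Conditions (6) and (7) therefore hold with $e_i=\beta_i+s_i$ and $\varepsilon=\Delta_k$. Condition (8) follows from (13) and (14). □

**Theorem 6.2:** *Let $T_\varepsilon(\omega)$ be the supremum of the number of indices $k$ with $\Delta_k>\varepsilon$, taken over all feasible starting points and all choices made in the procedure. Put $T_\varepsilon(\omega)=0$ if (11) is infeasible.*

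*(i) For $0<\varepsilon\le\sigma$,*

$$
\mathbf E\,T_\varepsilon\le\Lambda\Big(3+2\log_2\frac\sigma\varepsilon\Big).
$$

*(ii) If $g_0$ is strictly convex on $B_3$, then for almost every $\omega$ every sequence generated by the procedure converges. Its limit is stationary with $\lambda\ge0$ and $\lambda_0>0$.*

**Proof:** (i) Let $\eta=\sigma2^{-j}$, $j\ge0$, and consider the steps with $\eta/2<\Delta_k\le\eta$. By Proposition 6.1, the corresponding points $x_k$ are $\eta$-stationary. By (12), their objective values are more than $\eta/2$ apart. Theorem 3.2(ii) shows that there are at most $2M_\eta(\omega)$ such steps.

At most $4/\sigma\le\Lambda$ steps have $\Delta_k>\sigma$. Therefore

$$
T_\varepsilon(\omega)\le\Lambda+2\sum_{0\le j<\log_2(\sigma/\varepsilon)}M_{\sigma2^{-j}}(\omega).
$$

Taking expectations proves (i).

(ii) For almost every $\omega$ there are finitely many stationary points and no singular points. Fix such an $\omega$. By (12), $\Delta_k\to0$.

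The midpoint of $x_k$ and $x_{k+1}$ is feasible in the $k$th subproblem. Hence

$$
g_0(x_k+u_0)+g_0(x_{k+1}+u_0)-2g_0\Big(\frac{x_k+x_{k+1}}2+u_0\Big)\le\Delta_k .
$$

Strict convexity and compactness give $\|x_{k+1}-x_k\|\to0$. Consequently the set of cluster points of the sequence is connected.

The multipliers and subgradients in the proof of Proposition 6.1 are bounded. Passing to the limit in (13) and (14) shows that every cluster point is stationary with $\lambda\ge0$. The set of cluster points is thus finite and connected, so it is a single point. This point is not singular, whence $\lambda_0>0$. □

**Remark 1:** By Remark 1 of Section 3, assertion (i) also holds when the functions $g_i$ stay fixed, all the $h_i$ are translated by one random vector, and $y$ is random.

**Remark 2:** The theorem concerns the perturbed problem and the stopping test $\Delta_k\le\varepsilon$. It makes no assertion about global optimality. The factor $\Lambda$ grows at least exponentially with $m$, so this is a result for fixed dimension.

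**Example 6.3** Let $m=1$, $n=0$ and $C=[-1,1]$. Take $g_0(x)=x^2/2$ and $h_0(x)=x^2/2-x^4/12$ on $C$. Without perturbation, starting at $x_0=1/2$, we have

$$
x_{k+1}=x_k-x_k^3/3,\qquad \Delta_k=x_k^6/18 .
$$

So $\Delta_k$ is of order $k^{-3}$, and the number of steps with $\Delta_k>\varepsilon$ is of order $\varepsilon^{-1/3}$. Thus the perturbation is needed in Theorem 6.2.

The logarithm is needed as well. For $g_0(x)=x^2/4$ and $h_0(x)=x^2/8$ on $[-2,2]$, and $\sigma<1/3$, the distance to the limit is exactly halved at every step, for every $\omega\in\Omega$.

## 7. Compositions of convex functions

The argument also applies to mappings given by a finite computation, without first writing them as differences. Let $f_j:\mathbb R^{m_j}\to\mathbb R$, $j=1,\dots,l$, be arbitrary convex functions. For $x\in\mathbb R^m$ and $u=(u_j)$, define successively

$$
t_j=f_j\big(A_j(x,t)+u_j\big),\quad j=1,\dots,l,\qquad\Phi_u(x)=A_{l+1}(x,t)\in\mathbb R^n,
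$$

where the maps $A_j(x,t)=A_{j0}x+\sum_{k<j}t_kA_{jk}$ are linear, with coefficients of any sign.

Choosing a subgradient $p_j$ of each $f_j$ at its argument and applying the chain rule formally gives an $n\times m$ matrix $J$. Call $x$ *critical* for $\Phi_u$ if at least one such matrix is not surjective. At all other points $\Phi_u$ is metrically regular, by the limiting chain rule and the Mordukhovich criterion [20, Theorems 10.49 and 9.43].

**Theorem 7.1:** *For almost every $u$, the critical values of $\Phi_u$ form a set of Lebesgue measure zero. If $n=1$, then for almost every $u$ the function $\Phi_u$ takes only finitely many values at the critical points in any bounded set.*

**Proof:** Restrict $x$ and $u$ to balls. All arguments and values in the computation are then bounded. Take the ball containing $x$ as one convex set. For each $j$, take a compact convex truncation of the epigraph of $f_j$ that contains the relevant part of its graph. On the product of these sets, define

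$$
L\big(x,(w_j,t_j)_{j\le l}\big)=\big(w_1-A_1(x,t),\dots,w_l-A_l(x,t),\ -A_{l+1}(x,t)\big).
$$

At the point $z$ produced by the computation, $Lz=(u,-\Phi_u(x))$.

Let $x$ be critical, so that $J^*\eta=0$ for some $\eta\ne0$. Put $\nu_{l+1}=\eta$ and, for $k=l,\dots,1$,

$$
\lambda_k=\sum_{j>k}\langle\nu_j,A_{jk}\rangle,\qquad\nu_k=\lambda_kp_k .
$$

The formal chain rule says that $\sum_jA_{j0}^*\nu_j=J^*\eta=0$. Therefore

$$
\langle\nu,L\cdot\rangle=\sum_{k=1}^l\lambda_k\big(\langle p_k,w_k\rangle-t_k\big).
$$

Choosing the signs of the numbers $\lambda_k$ for $\theta$, we get $\Gamma(z,\theta,\nu)=0$ with $\nu\ne0$.

By Theorem 2.1, the $\varepsilon$-neighbourhood of the set of all such pairs $(u,\Phi_u(x))$ has volume $O(\varepsilon)$. Fubini's theorem gives the first assertion.

For $n=1$, divide by $\varepsilon$ the length of the section of this neighbourhood over $u$. By Fatou's lemma, the lower limit of the quotient along a sequence $\varepsilon\to0$ is finite for almost every $u$. This lower limit is at least twice the number of critical values. Exhausting the spaces of $x$ and $u$ by countably many balls completes the proof. □
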